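# THE IMPOSSIBILITY OF CONSISTENT ESTIMATION OF CORRELATION DIMENSION IN WEAK BERNOULLI DYNAMICAL SYSTEMS WITHOUT A RATE OF MIXING

Claude

*Autonomous unpublished manuscript*

> No estimator of correlation dimension is consistent for all real-analytic interval maps having an absolutely continuous weak Bernoulli invariant measure whose correlation dimension exists. The obstruction is a Cantor set of logistic maps, with parameters arbitrarily close to 4, on which the dimension is 1 at a countable dense set of parameters and 0 at all others. For a subfamily that contains this countable set and is observed in unknown analytic coordinates, a consistent estimator exists if and only if the mixing coefficients have a common rate of decay, and least squares then succeeds. A companion theorem concerns the ergodic measures of positive entropy on the linear horseshoe: a bi-Lipschitz invariant that can be consistently estimated in unknown analytic coordinates must be a function of the information dimension.

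*Key words and phrases.* Correlation integral, logistic map, absolutely regular, almost restrictive interval, Baire category, finitely observable invariant.

## 1. Introduction.

Let $T$ preserve a probability measure $\mu$ on a bounded set $\Omega\subset\mathbb R^d$. The correlation integral and the correlation dimension of Grassberger and Procaccia [12] are

$$C(r)=(\mu\times\mu)\{(x,y):|x-y|\le r\},\qquad \nu=\lim_{r\to0}\frac{\log C(r)}{\log r},\tag{1}$$

provided the limit exists. The data are the points $x_i=T^ix_0$, $0\le i<n$, where $x_0$ has law $\mu$. Let $C_n(r)$ be the proportion of pairs $i<j$ with $|x_i-x_j|\le r$. Following Cutler [7], define the *least squares estimator* as the slope of the line fitted to

$$\big(\log 2^{-j},\ \log C_n(2^{-j})\big),\qquad M_n<j\le 2M_n,\tag{2}$$

where $M_n\to\infty$ is a given sequence of integers. The estimator is set to 0 if the slope is undefined.

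For fixed $r$, ergodicity is enough to make $C_n(r)$ converge to $C(r)$ at continuity points of $C$ [1, 22]. To estimate $\nu$, however, the radii must shrink with $n$. Building on Denker and Keller [10], Serinko [24] showed how to do this for weak Bernoulli systems. His theorem asks nothing of $C(r)$ except that $\nu$ exist, and it covers the logistic map with parameter value 4. It does require polynomial rates of mixing and of approximation. Later work includes consistency theorems for the Takens estimator [3], variance bounds for nonuniformly hyperbolic systems [5], and strong consistency for independent samples [6].

An experimenter seldom knows a rate of mixing. It is therefore natural to ask whether the weak Bernoulli property alone would suffice, perhaps with radii chosen from the data or with an entirely different procedure. Entropy, after all, can be estimated for every finite-valued ergodic process [20].

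The answer is no, and the obstruction lies in the logistic family. Theorem 1 produces a Cantor set of parameters, as close to 4 as desired, at each of which there is an absolutely continuous weak Bernoulli invariant measure and $\nu$ exists. On this set $\nu$ resembles Dirichlet's function: it equals 1 on a countable dense subset and 0 elsewhere. Theorem 2 is an elementary counterpart of the result of [24]. It shows that prescribed rates of mixing and approximation, however slow, make (2) consistent for suitable $M_n$.

Theorem 3 gives an exact criterion. Take any subfamily of the Cantor set that includes the parameters with $\nu=1$. Some estimator is consistent on that subfamily precisely when its mixing coefficients share a rate, and in that case least squares is consistent. The whole Cantor set has no such rate.

If the logistic equation is known and the data are exact, two observations reveal the parameter. Theorem 3 therefore needs a restriction, and either of the following is enough.

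1. The estimator is almost everywhere continuous along orbits. This includes (2) and every function of rounded data, however fast the precision grows with $n$.
2. The estimator is an arbitrary Borel function, but the orbit is recorded in an unknown analytic coordinate close to the identity.

The second version implies that no Borel estimator is consistent over the class of real-analytic maps described in the abstract (Corollary 1). These statements concern consistency at every member of a class. No claim is made that the Cantor set has positive Lebesgue measure.

Theorem 4 asks which dimensions can be estimated when only ergodicity is assumed. For measures of positive entropy on the linear horseshoe, observed in unknown analytic coordinates, every estimable bi-Lipschitz invariant is a function of the information dimension.

Several earlier ideas are used. Impossibility theorems for ergodic processes, such as [2], usually rest on cutting and stacking, which is not available inside a fixed polynomial family. Its place is taken by Johnson's almost restrictive intervals [15]. Related instabilities of the quadratic family were found by Hofbauer and Keller [14], Thunberg [25] and Dobbs and Todd [11], and were applied to computability by Rojas and Yampolsky [23]. The counterexamples to statistical stability in [11] are the closest precedent for Proposition 1, which is proved here in the form that the iteration requires. The link between consistency and topology goes back to Le Cam and Schwartz [16]; see also [9]. Theorem 4 is modelled on the theorem of Ornstein and Weiss [21] that entropy is the only finitely observable isomorphism invariant; see also [13]. That theorem does not apply to dimensions, which are not isomorphism invariants.

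Section 2 fixes notation and recalls known facts. Section 3 contains the perturbation argument and the other lemmas. The four theorems are proved in Section 4, and Section 5 gives examples.

## 2. Background from ergodic theory.

**2.1. Conventions.** The letter $K$ denotes an absolute constant that may change from line to line, and $u\asymp v$ means $K^{-1}v\le u\le Kv$. An estimator is a sequence of Borel functions of $(x_0,\dots,x_{n-1})$. Consistency means convergence in $\mu$-measure. Entropy is denoted by $h(\mu)$.

**2.2. Partitions and the weak Bernoulli property.** For a finite partition $\alpha$, write $\alpha_i^j=\bigvee_{l=i}^jT^{-l}\alpha$ and

$$\beta_k=\sup_{N,M}\ \sum_{Z\in\alpha_0^N}\ \sum_{Z'\in\alpha_{N+k}^{N+k+M}}|\mu(Z\cap Z')-\mu(Z)\mu(Z')|.$$

The sequence $\beta_k$ is nonincreasing. The partition is *weak Bernoulli* if $\beta_k\to0$.

**2.3. Quadratic maps.** An affine change of variable takes the logistic map $\omega\mapsto R\omega(1-\omega)$ to

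$$f_a(x)=1-ax^2,\qquad a=R(R-2)/4.$$

It takes $[0,1]$ to an interval $I_a\subset[-2,2]$, and $R=4$ corresponds to $a=2$. Only $1.9\le a\le2$ is considered. The *core* is $[1-a,1]$. The positive fixed point is $p_a$, and $\Pi_a=\{f_a^j(0):j\ge1\}$.

Let $\alpha=\{x<0,\ x\ge0\}$, and let $\Delta_N(a)$ be the greatest length of a cell of $\alpha_0^N$ within $I_a$. The function $\Delta_N$ is upper semicontinuous, since the interior of a limit of cells lies in a cell.

The transfer operator $L_a$ sends a density to the density of its image under $f_a$. It is a contraction of $L^1(\mathbb R)$ and is strongly continuous in $a$. For a probability density $\rho$, put

$$B_{k,N}(a,\rho)=\sum_{Z\in\alpha_0^N}\Big\|L_a^{N+k}(1_Z\rho)-\rho\int_Z\rho\Big\|_1 .$$

This is continuous in $a$ and 3-Lipschitz in $\rho\in L^1$. If $\rho$ is invariant and $\Delta_N(a)\to0$, then $\alpha$ is a generator and

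$$B_{k,N}(a,\rho)\uparrow\beta_k\qquad\text{as }N\to\infty.\tag{3}$$

Define

$$\mathscr M=\{a\in(1.9,2):p_a\in\Pi_a\}.$$

This set accumulates at 2. Indeed, for $a'<2$ some $j\ge2$ satisfies $f_{a'}^j(0)>-p_{a'}$, while $f_2^j(0)=-1<-p_2$. Hence $f_a^j(0)=-p_a$ for some $a\in(a',2)$.

For $a\in\mathscr M$ the critical orbit lands on a repelling fixed point. The map is not renormalizable: a cycle of intervals containing $p_a$ would have period two, which is excluded by $f_a^3(0)<p_a$. The following facts are therefore known. For (F1) and (F2) see [18] and [8], Chapters III and V. For (F3) see [17], and for (F4) see [19].

- **(F1)** Every subinterval of the core has an iterate that covers the core, and $\Delta_N(a)\to0$.
- **(F2)** There is a unique absolutely continuous invariant probability $\mu_a=\rho_a\,dx$. It is equivalent to Lebesgue measure on the core, and $L_a^j\varphi\to\rho_a\int\varphi$ in $L^1$ for every $\varphi\in L^1(I_a)$.
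- **(F3)** $h(\mu_a)=\int\log|2ax|\,d\mu_a$.
- **(F4)** $\rho_a\in L^s$ for every $1\le s<2$.

By (F4) and Young's convolution inequality, $C(r)\le\|\rho_a\|_s^2(2r)^{2-2/s}$. Also $C(r)\ge r/K$ for $r\le1$, by the Cauchy–Schwarz inequality. Thus

$$\nu(a)=1,\qquad a\in\mathscr M.\tag{4}$$

**2.4. Distortion.** Call a function $\varphi\ge0$ *regular* on a bounded open interval $U$ if it vanishes identically, or if $\log\varphi$ is locally Lipschitz and

$$|(\log\varphi)'(x)|\le 2/\operatorname{dist}(x,\partial U).\tag{5}$$

Suppose $\phi$ is an inverse branch, defined on all of $U$, of an iterate of a map with negative Schwarzian derivative. Then $|\phi'|^{-1/2}$ is positive and concave, so $|\phi'|$ is regular.

Regularity is preserved by sums, positive multiples and $L^1$ limits. It implies $\varphi(x)\le K\int_U\varphi/\operatorname{dist}(x,\partial U)$. An $L^1$-bounded family of regular functions is consequently relatively compact for locally uniform convergence.

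Let $a\in\mathscr M$, and let $U$ be an open interval in the core that misses $\Pi_a$. Every component of $f_a^{-j}U$ is mapped diffeomorphically onto $U$. Hence $L_a^j1_{I_a}$ is regular on $U$, and by (F2) so is $\rho_a$.

**2.5. Two observation schemes.** An estimator is *almost continuous* if, for every $n$ and every $a\in[1.9,2]$, it is continuous at $(x,f_ax,\dots,f_a^{n-1}x)$ for Lebesgue almost every $x$.

Fix $\varepsilon_0\in(0,1/2]$, as small as desired. A *coordinate* is a real entire map $\Psi:\mathbb R^d\to\mathbb R^d$ satisfying

$$|\Psi(x)-x|+\|D\Psi(x)-I\|\le\varepsilon_0\qquad\text{on }[-2,2]^d.$$

It is bi-Lipschitz on this cube, so it preserves $\nu$. An estimator is *consistent in unknown coordinates* if, for every coordinate $\Psi$, it is consistent when applied to $\Psi(x_0),\dots,\Psi(x_{n-1})$. These data form an orbit of $\Psi T\Psi^{-1}$.

## 3. Preliminary results.

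The first lemma bounds the mixing coefficients in terms of a finite past.

**LEMMA 1.** *For $a\in\mathscr M$ and all $k,N$,*

$$\beta_k(a)\le B_{k,N}(a,\rho_a)+K\int\min\Big\{1,\frac{\Delta_N(a)}{\operatorname{dist}(x,\Pi_a)}\Big\}\,d\mu_a.\tag{6}$$

*In particular, $\beta_k(a)\to0$.*

PROOF. The cells of $\alpha_0^{M+N}$ are the sets $Y\cap f_a^{-M}Z$ with $Y\in\alpha_0^{M-1}$ and $Z\in\alpha_0^N$. Put $\rho_Y=L_a^M(1_Y\rho_a)$, so that $\sum_Y\rho_Y=\rho_a$.

Let $U$ be a component of the core with $\Pi_a$ removed. Each component of $f_a^{-M}U$ lies in a single cell $Y$. The argument of Section 2.4 therefore shows that every $\rho_Y$ is regular on $U$. By (5), whenever $\mu_a(Z)>0$,

$$\Big\|1_Z\rho_Y-\frac{\int_Z\rho_Y}{\mu_a(Z)}1_Z\rho_a\Big\|_1\le K\min\Big\{1,\frac{\Delta_N(a)}{\operatorname{dist}(Z,\Pi_a)}\Big\}\int_Z\rho_Y .$$

Apply $L_a^{N+k}$ and sum over $Y$ and $Z$. This bounds $B_{k,M+N}(a,\rho_a)$ by the right side of (6), and (3) gives (6). The first term in (6) vanishes as $k\to\infty$ by (F2). The second vanishes as $N\to\infty$ by (F1). □

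The next lemma describes a nearly quadratic map with an almost invariant interval.

**LEMMA 2.** *Let $G$ be a smooth even function on $(-w,w)$, $w\ge200$, with negative Schwarzian derivative away from 0. Suppose that $G(0)=-s\in[-3,-1]$ and $G'(y)=2y\theta(y)$, where $|\theta-1|\le1/100$ everywhere and $|\theta-1|\le\kappa$ on $[-10,10]$. Let $y_*$ be the positive fixed point, put $\epsilon=s-y_*$, and let $\tau(y)$ be the least $i$ with $G^i(y)\notin(-w,w)$.*

*If $\epsilon>0$ is smaller than an absolute constant and $\kappa\log(1/\epsilon)\le1$, then*

$$K^{-1}\epsilon^{-1/2}\le\int_{-w}^w\tau\,dy\le K(\epsilon^{-1/2}+w\log w)\tag{7}$$

*and*

$$|\tau(0)-\log_4(1/\epsilon)-\log_2\log w|\le K.\tag{8}$$

PROOF. The positive fixed point is unique because $G(y)<y$ on $[0,1]$ and $G'>1$ on $[1,w)$. The fixed point equation gives $|y_*-2|<0.03$ and $|y_*-2|\le K(\kappa+\epsilon)$. Put

$$J=(-y_*,y_*),\qquad J'=[-\tfrac32,\tfrac32],\qquad H=\{G\le-y_*\},\qquad d(y)=\big||y|-y_*\big|.$$

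Then $|H|\asymp\epsilon^{1/2}$. For $y\notin J'$, the point $G(y)$ is positive and lies on the same side of $y_*$ as $|y|$, and

$$d(G(y))\ge2d(y).\tag{9}$$

The set $G^{-1}J=J\setminus H$ consists of two intervals, each mapped diffeomorphically onto $J$. Let $u$ be the sum of $|\phi'|$ over all inverse branches $\phi:J\to J$ of the iterates $G^i$, $i\ge0$. For $S\subset J$, the integral $\int_Su$ is the number of visits to $S$, integrated over initial points. By (5), $u\asymp u(0)$ on $J'$.

An orbit visits $H$ at most once, so $\int_Hu\le|J|$. Thus $u(0)<\infty$, and almost every orbit visits $J'$ finitely often. By (9), an orbit that stays in $J$ visits $J'$ infinitely often. Almost every orbit in $J$ therefore leaves through $H$, and $\int_Hu=|J|$. It follows that $u(0)\asymp\epsilon^{-1/2}$, which gives the lower bound in (7).

Let $\tau'(y)$ be the least $i\ge1$ for which $G^i(y)$ belongs to $J'$ or lies outside $(-w,w)$. Splitting each orbit at its visits to $J'$ gives

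$$\int_{-w}^w\tau\le\int_{-w}^w\tau'+\int_{J'}\tau'u .$$

By (9),

$$\tau'(y)\le K\Big(1+\log^+\frac1{d(G(y))}+1_{\{G(y)\notin J\}}\log w\Big).$$

The middle term has bounded integral, because $\{d\circ G<t\}$ has measure at most $K\sqrt t$. Within $J'$, the last term is supported on $H$. The upper bound in (7) follows.

For (8), let $d_i=d(G^i(0))$, so that $d_1=\epsilon$. While $d_i\le7$, inequality (9) holds and

$$\Big|\log\frac{d_{i+1}}{4d_i}\Big|\le K(\kappa+\epsilon+d_i).$$

There are at most $K\log(1/\epsilon)$ such steps, so these errors have bounded sum. The first $i\ge1$ with $d_i>7$ is therefore within $K$ of $\log_4(1/\epsilon)$. At that time $8<G^i(0)\le101$. Afterwards $y^2/2\le G(y)\le2y^2$, so the number of remaining steps is within $K$ of $\log_2\log w$. □

The central step shows that an arbitrarily small change of parameter can move a prescribed amount of mass, up to an absolute factor, to the fixed point. It is essential that this factor be independent of the starting parameter.

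**PROPOSITION 1.** *There is an absolute constant $K_0\ge1$ with the following property. Given $a_0\in\mathscr M$ and $0<\eta\le1$, there are parameters $a_n\in\mathscr M\setminus\{a_0\}$ tending to $a_0$, and a number $m<1$ with $\eta/K_0\le m\le K_0\eta$, such that*

$$\mu_{a_n}\to(1-m)\mu_{a_0}+m\delta_{p_{a_0}}\ \text{ weakly},\qquad \rho_{a_n}\to(1-m)\rho_{a_0}\ \text{ a.e.},\tag{10}$$

*and*

$$\limsup_{n\to\infty}\beta_k(a_n)\le\beta_k(a_0)+K_0\eta\qquad\text{for every }k.\tag{11}$$

PROOF. Write $p,\mu_0,\rho_0$ for the objects belonging to $a_0$, and put $\chi=\log|f_{a_0}'(p)|>0$. Since $0\notin\Pi_{a_0}$, the density $\rho_0$ is continuous and positive near 0.

*Step 1. A neighborhood of the critical point.* By (F1) there are $z>0$, arbitrarily small, and $j$ such that $f_{a_0}^j-p$ changes sign at $z$. The orbit of $z$ misses 0, since otherwise $f_{a_0}^j$ would have a local extremum at $z$.

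Let $v=\min_{i\ge0}|f_{a_0}^i(z)|>0$. Then $|f_{a_0}^i(v)|>v$ for every $i\ge1$, because equality would make $f_{a_0}(v)$ periodic and force $v=p$. Choose $z$ so small that $v<10^{-3}$ and $[-v,v]$ misses $\Pi_{a_0}$.

By the implicit function theorem, $v$ continues to a preimage $v_a$ of $p_a$ for $a$ near $a_0$. Put $V=(-v_a,v_a)$. The orbits of $\pm v_a$ never enter $V$.

*Step 2. A long return.* Let $f_{a_0}^\ell(1)=p$. For $a$ near $a_0$, let $\phi_a$ be the local inverse of $f_a^\ell$ that takes a neighborhood of $p$ to a neighborhood of 1. Let $\psi_a(x)=\sqrt{(1-x)/a}$.

The map $\psi_a$ sends $[-\frac12,\frac12]$ into $[0.5,0.9]$ and sends the latter interval into $[0.2,0.7]$. On $[0.2,0.7]$ it is an orientation-reversing contraction with fixed point $p_a$. For large $n$, define

$$\Gamma=\phi_a\circ\psi_a^n\ \text{ on }(-\tfrac12,\tfrac12),\qquad q=n+\ell+1,\qquad A=a/|\Gamma'(0)|.$$

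Thus $\Gamma$ is an inverse branch of $f_a^{q-1}$.

The analytic function $a\mapsto f_a^\ell(1)-p_a$ is nonzero at $a=2$, so its zero at $a_0$ has finite order. The intervals $\psi_a^n(V)$ approach $p_a$ exponentially fast from alternating sides. For all large $n$ of one parity, there is therefore a parameter interval, exponentially close to $a_0$, along which $f_a^\ell(1)$ crosses $\psi_a^n(V)$ from one end to the other.

Let $A_n$ be the value of $A$ at $a_0$. Since $\partial_a\log A=O(n)$, on this parameter interval

$$A=(1+o(1))A_n,\qquad \log A_n=q\chi+O(1).\tag{12}$$

For these parameters, $W=f_a^{-1}\Gamma(V)$ is a small symmetric interval about 0. The map

$$g=f_a^q|_W=\Gamma^{-1}\circ f_a$$

sends $W$ into $V$ and, by continuity, $\partial W$ into $\partial V$. Hence $W$ is a component of $f_a^{-q}V$. For $0<j<q$, the set $f_a^j(\overline W)$ is either close to $\Pi_{a_0}$ or contained in $[0.2,0.9]$. In both cases it misses $\overline V$.

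*Step 3. Choice of the parameter.* Put $G(y)=\pm Ag(y/A)$, with the sign that makes 0 a minimum. Since $g$ is even, $G$ is linearly conjugate to $g$. Its domain is $(-w,w)$ with $w\asymp\sqrt{Av}$, and

$$G'(y)=2y\theta(y),\qquad \theta(y)=\big|\Gamma'(0)/\Gamma'(g(y/A))\big|.$$

By (5), $|\log\theta(y)|\le5|g(y/A)|$.

As the parameter varies, $g(0)$ crosses $V$. Restrict to a subinterval on which $s=-G(0)$ stays in $[1,3]$ and runs between 1 and 3. There $G$ has the form considered in Lemma 2, with $\kappa\le K/A$. Moreover, $\epsilon<0$ when $s=1$, and $\epsilon>1/2$ when $s=3$.

Set

$$\epsilon_n=\Big(\frac{q\rho_0(0)}{\eta A_n}\Big)^2 .$$

Restrict further to a subinterval on which $\epsilon$ stays in $[\epsilon_n,K_1\epsilon_n]$ and attains both endpoints, where $K_1$ is a large absolute constant. Lemma 2 applies there for large $n$. By (8) and (12), $\tau(0)$ is not constant on this subinterval.

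Now $\tau(0)$ is locally constant at any parameter for which $g^{\tau(0)}(0)\notin\partial W$. Hence there is a parameter $a_n$ at which

$$0,\ g(0),\dots,g^{i-1}(0)\in W,\qquad g^i(0)\in\partial W\tag{13}$$

for some $i$. After $q$ more iterates the critical orbit reaches $\partial V$, so $a_n\in\mathscr M\setminus\{a_0\}$.

From now on $a=a_n$, and the notation $f,L,\mu_n,\rho_n,\Pi_n$ refers to this parameter. Regard $\tau$ as the exit time of $g$ from $W$. Since $w\log w=o(\epsilon_n^{-1/2})$, estimate (7) gives, for large $n$,

$$q\rho_0(0)\int_W\tau\,dx\asymp\eta.\tag{14}$$

*Step 4. The limit measure.* Let $E$ consist of the forward orbits of $0$ and $\pm v$ under $f_{a_0}$, together with the points $\psi_{a_0}^j(0)$ and $\psi_{a_0}^j(\pm v)$, $j\ge1$. This set is countable and compact, and each of its points eventually maps to $p$. By (13) and Step 2, every neighborhood of $E$ contains $\Pi_n$ for large $n$.

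Pass to a subsequence along which $\mu_n$ converges weakly to a measure $\mu_*$. This measure is $f_{a_0}$-invariant. By Section 2.4, it has a density off $E$, and $\rho_n$ converges to that density locally uniformly there.

An invariant probability has atoms only at periodic points. Hence $\mu_*|_E=m\delta_p$ for some $m\in[0,1]$. The remainder is invariant and absolutely continuous, so it equals $(1-m)\mu_0$. This proves (10).

*Step 5. The mass of $W$.* On $V$, define $\tilde\rho_n=L^q(1_{W^c}\rho_n)$. This function is regular on all of $V$, although $V$ meets $\Pi_n$.

To see this, let $Z$ be a component of $f^{-j-q}V$. The set $f^jZ$ is either contained in $W$ or disjoint from it. By (13), the relation $f^l(0)\in V$ with $l\ge1$ forces $l\ge q$ and $f^{l-q}(0)\in W$. So if $f^jZ$ misses $W$, then $Z$ contains no critical point of $f^{j+q}$ and is mapped diffeomorphically onto $V$. Thus $L^q(1_{W^c}L^j1_{I_a})$ is regular on $V$. Letting $j\to\infty$ proves the assertion.

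Invariance gives

$$\mu_n|_V=\tilde\rho_n\,dx+\sigma_n,\qquad \sigma_n=g_*(\mu_n|_W).\tag{15}$$

Visits to $W$ are at least $q$ steps apart, so the mass of $\sigma_n$ is $\mu_n(W)\le1/q$. By (10) and regularity, $\tilde\rho_n\to(1-m)\rho_0$ uniformly near 0.

Apply (15) to the sets $\{\tau>i\}$, $i\ge0$, and sum. The result is $\mu_n(W)=\int_W\tau\tilde\rho_n\,dx$. Therefore

$$q\mu_n(W)=(1-m+o(1))\,q\rho_0(0)\int_W\tau\,dx.\tag{16}$$

*Step 6. Identification of $m$.* It will be shown that $q\mu_n(W)\to m$.

Of the $q$ iterates following a visit to $W$, all but a bounded number lie in any given neighborhood of $p$. The ergodic theorem and (10) give $\limsup q\mu_n(W)\le m$.

For the opposite inequality, note that $\alpha$ generates, so $h(\mu_n)\le H_{\mu_n}(\alpha_0^{N-1})/N$. The measure $\mu_*$ gives no mass to preimages of 0. Letting $n$ and then $N$ tend to infinity yields

$$\limsup h(\mu_n)\le h(\mu_*)=(1-m)h(\mu_0).\tag{17}$$

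The measures $\mu_n-\sigma_n$ converge to $\mu_*$ and have uniformly bounded densities near 0. By (F3) at $a_0$,

$$\int\log|2a_nx|\,d(\mu_n-\sigma_n)\to(1-m)h(\mu_0)+m\chi.\tag{18}$$

The interval $(-y_*/A,y_*/A)\subset W$ misses $\Pi_n$. Regularity therefore gives $\rho_n\le KA\mu_n(W)$ on $[-1/A,1/A]$, and so

$$\int\log|2a_nx|\,d\sigma_n\ge-(\log A+K)\mu_n(W).\tag{19}$$

By (F3), the integrals in (18) and (19) add up to $h(\mu_n)$. Comparison with (17), together with (12), gives $\liminf q\mu_n(W)\ge m$.

Now (14) and (16) show that $m\asymp(1-m)\eta$. Thus $m<1$ and $m\asymp\eta$.

*Step 7. Mixing.* By (10) and dominated convergence,

$$\|\rho_n-\rho_0\|_1=2\int(\rho_0-\rho_n)^+\to2m.\tag{20}$$

Apply Lemma 1 at $a_n$, and use Step 4 and the upper semicontinuity of $\Delta_N$. For each $N$,

$$\limsup_n\beta_k(a_n)\le B_{k,N}(a_0,\rho_0)+6m+K\int\min\Big\{1,\frac{\Delta_N(a_0)}{\operatorname{dist}(x,E)}\Big\}\,d\mu_*.$$

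As $N\to\infty$, the integral tends to $\mu_*(E)=m$. This gives (11). □

The next lemma shows that unknown coordinates force a form of continuity on estimators.

**LEMMA 3.** *Suppose a uniformly bounded estimator $F_n$ is consistent in unknown coordinates for a class of systems in $[-2,2]^d$. Then there is a uniformly bounded estimator $\bar F_n$, consistent for the same quantity on the same class, that is continuous at every $n$-tuple of distinct points.*

PROOF. Let $Q_1,Q_2,\dots$ list the products of monomials with standard basis vectors of $\mathbb R^d$. Let $\xi_j$ be independent and uniform on $[-1,1]$. If $c_j>0$ decreases fast enough, then

$$\Psi=\mathrm{id}+\sum_jc_j\xi_jQ_j$$

is always a coordinate. Define

$$\bar F_n(z_1,\dots,z_n)=\mathbf E\,F_n(\Psi(z_1),\dots,\Psi(z_n)).$$

Consistency follows from Fubini's theorem and bounded convergence.

Suppose the $z_i$ are distinct. By polynomial interpolation, there are $nd$ indices $j$ for which the vectors $(Q_j(z_i))_{i\le n}$ form a basis of $\mathbb R^{nd}$. Condition on all the other $\xi_j$. Then $(\Psi(z_i))_{i\le n}$ is uniform on a nondegenerate parallelepiped that moves continuously with the $z_i$. Its conditional law is thus continuous in total variation, and bounded convergence gives the continuity of $\bar F_n$. □

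The last lemma is needed only for Theorem 4. It uses marker automorphisms, as in [4]. An *automorphism* is a homeomorphism of $\{0,1\}^{\mathbb Z}$ that commutes with the shift.

**LEMMA 4.** *Let $\mu$ and $\lambda$ be ergodic shift-invariant measures on $\{0,1\}^{\mathbb Z}$ with $0<h(\mu)\le h(\lambda)$. Then $\lambda$ is a weak limit of images of $\mu$ under automorphisms.*

PROOF. Put $h=h(\mu)$. If $h=\log2$, then $\lambda=\mu$, so assume $h<\log2$.

*Markers.* Let $v$ be the lexicographically least word of length $n$ with $\mu[v]>0$. By Kac's theorem there is a word $u$ with $|u|\ge1/\mu[v]$ such that $\mu[uv]>0$ and $v$ occurs in $uv$ exactly at the beginning and at the end.

No nonempty proper prefix $z$ of $u$ is also a suffix of $u$, since $zv$ would then begin with a third occurrence of $v$. This is clear if $|z|\ge n$. If $|z|<n$, write $v=zv'$. By minimality, $v'$ is at least the prefix of $v$ of the same length. The first $n$ letters of $zv$ then form a word of positive measure that is at most $v$, and so equal to $v$.

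Thus there are arbitrarily long words $u$ of positive measure whose occurrences cannot overlap. For these words, $|u|\mu[u]\to0$ as $|u|\to\infty$. Indeed, the at most $|u|$ subwords of $u$ of length $\lfloor|u|/2\rfloor$ carry mass at least $|u|\mu[u]/2$. That mass tends to zero by the Shannon–McMillan–Breiman theorem, because $h>0$.

*Words.* Fix a block length $t$ and $\varepsilon>0$. For some $c>0$ and all large $l$, there is a set $S$ of at least $e^{l(h+3c)}$ words of length $l$ whose $t$-block frequencies are within $\varepsilon$ of those of $\lambda$. To obtain it, append a small fixed proportion of arbitrary letters to $\lambda$-typical words. Fix $l\ge t/\varepsilon$ such that $|S|-l\ge e^{l(h+2c)}$.

Given a marker $u$ with $|u|\ge2l$, delete from $S$ the words that occur in $u$ starting at one of its first $l$ positions. Concatenations of the remaining words avoid $u$. Call their initial segments *good*. For all $j\ge j_0$, with $j_0\ge l/\varepsilon$ independent of $u$, there are at least $e^{j(h+c)}$ good words of length $j$.

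Apply the Shannon–McMillan–Breiman theorem forwards and backwards. It gives a set of $\mu$-measure at least $1-\varepsilon$ whose points display only $O(je^{j(h+c/2)})$ different words in the windows of length $j$ containing position 0. Call these words *likely*. After increasing $j_0$, there are at most $e^{j(h+c)}$ likely words of each length $j\ge j_0$.

*The automorphism.* For $j_0\le j\le j_1$, choose a permutation of the words of length $j$ avoiding $u$ that sends the likely ones to good ones. Apply it to every gap of length $j$ between consecutive occurrences of $u$. The resulting map $\Phi$ neither creates nor destroys an occurrence of $u$. Both $\Phi$ and its inverse are given by local rules, so $\Phi$ is an automorphism.

Position 0 lies in a marker or in a gap shorter than $j_0$ with probability at most $(|u|+j_0)\mu[u]$. Choose $u$ long and then $j_1$ large. With probability at least $1-3\varepsilon$, position 0 lies in a gap that $\Phi$ makes good. By the ergodic theorem, the $t$-block probabilities of $\Phi_*\mu$ are within $K\varepsilon$ of those of $\lambda$. □

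## 4. The main results.

**THEOREM 1.** *Let $U\subset(1.9,2)$ be an open interval that meets $\mathscr M$; any interval $(2-\varepsilon,2)$ with $\varepsilon<0.1$ will do. There are a Cantor set $\mathscr P\subset U$ and a countable dense subset $\mathscr P_1$ of $\mathscr P$, contained in $\mathscr M$, with the following properties. Here $\mathscr P_0=\mathscr P\setminus\mathscr P_1$.*

*(a) For every $a\in\mathscr P$, the map $f_a$ preserves a probability $\mu_a$ equivalent to Lebesgue measure on the core, and $\alpha$ is a weak Bernoulli generator. Moreover, $\sup_{a\in\mathscr P}\Delta_N(a)\to0$.*

*(b) The correlation dimension exists for every $a\in\mathscr P$. It equals 1 on $\mathscr P_1$ and 0 on $\mathscr P_0$.*

*(c) $\beta_k(a)\to0$ uniformly on each compact subset of $\mathscr P_0$.*

PROOF. A tree of parameters in $\mathscr M$ is constructed, starting with a root in $U$ at level 0. To a node $a$ at level $j$, attach:

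- the open interval $O_a$ of length $e^{-j^2}$ centered at $p_a$;
- an integer $k(a)$, at least that of its parent, with $\beta_{k(a)}(a)\le2^{-j}$;
- an open parameter interval $U_a\ni a$ of length at most $2^{-j}$, with closure in $U$, on which $\Delta_N<2^{-j}$ for some $N$.

The children of $a$ are distinct terms of the sequence given by Proposition 1 with $\eta=2^{-j-3}/K_0$. Put $c=1/(16K_0^2)$, so that $2c\,2^{-j}\le m\le2^{-j-3}$. By (10), (11) and (20), after discarding finitely many terms, every child $a'$ satisfies

$$\|\rho_{a'}-\rho_a\|_1\le2^{-j},\qquad \operatorname{Leb}\{\rho_{a'}<(1-2^{-j-2})\rho_a\}\le2^{-j},\tag{21}$$

$$\beta_k(a')\le\beta_k(a)+2^{-j}\qquad\text{for }k\le k(a),\tag{22}$$

$$\mu_{a'}(O_a)\ge c\,2^{-j},\qquad \mu_{a'}(O_{\tilde a})\ge(1-2^{-j-2})\mu_a(O_{\tilde a}).\tag{23}$$

In (23), $\tilde a$ ranges over the finitely many proper ancestors of $a$. Choose the intervals $U_{a'}$ to have disjoint closures in $U_a\setminus\{a\}$ and to shrink to $a$ along the sequence of children.

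Let $\mathscr P_1$ be the set of nodes, and let $\mathscr P_0$ be the set of limits along infinite branches. These sets are disjoint. For each $j$, the nodes of level less than $j$, together with the closed intervals of level $j$, form a compact set. The intersection of these compact sets is $\mathscr P=\mathscr P_0\cup\mathscr P_1$.

Every point of $\mathscr P$ is a limit of other nodes. The sets $\mathscr P\cap U_a$ are relatively open and closed, and they separate points. Hence $\mathscr P$ is a Cantor set in which $\mathscr P_1$ is dense.

For nodes, the pointwise assertions in (a) and (b) follow from (F1), (F2), (4) and Lemma 1. Now let $a\in\mathscr P_0$ be the limit of a branch $(a_j)$.

By (21), $\rho_{a_j}$ converges in $L^1$ and almost everywhere to a density $\rho_a$ supported on the core of $f_a$. It is invariant by strong continuity of the transfer operators. The second part of (21) and the Borel–Cantelli lemma show that it is positive almost everywhere on the core.

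The choice of the intervals $U_{a_j}$ gives $\Delta_N(a)\to0$. The functions $\Delta_N$ are upper semicontinuous and decrease with $N$, so this convergence is uniform on the compact set $\mathscr P$.

By (22), $\beta_{k(a_j)}\le3\cdot2^{-j}$ at $a_j$ and at all its descendants. By (3) and the continuity of $B_{k,N}$, the bound passes to limits along branches. It therefore holds throughout $\mathscr P\cap U_{a_j}$. This proves the weak Bernoulli property. It also proves (c), since a compact subset of $\mathscr P_0$ is covered by finitely many intervals of level $j$.

Finally, $\prod_{i\ge0}(1-2^{-i-2})\ge1/2$, so (23) gives

$$\mu_a(O_{a_j})\ge c\,2^{-j-1}.\tag{24}$$

If $e^{-j^2}\le r<e^{-(j-1)^2}$, then $C(r)\ge\mu_a(O_{a_j})^2$. Hence $0\le\log C(r)/\log r\le Kj/(j-1)^2$ for $j\ge2$, and $\nu(a)=0$. □

The next result shows that any prescribed rate is sufficient.

**THEOREM 2.** *Let $b_k>0$ tend to zero. There is a sequence $M_n\to\infty$, depending only on $(b_k)$, for which the least squares estimator (2) is consistent for every system with the following properties: $\Omega$ is bounded, $\nu$ exists, and some finite partition $\alpha$ satisfies*

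$$\beta_k=O(b_k),\qquad \mathbf E\big|x_0-\mathbf E[x_0\mid\alpha_0^k]\big|=O(b_k).\tag{25}$$

*The implied constants may depend on the system.*

PROOF. Put $\bar b_n=(1+b_1+\dots+b_n)/n$, and choose $M_n\to\infty$ with $M_n=o(\log(1/\bar b_n))$. Let $\hat\mu_n$ be the empirical measure. Let $w_n$ be the supremum of $|\int\varphi\,d(\hat\mu_n-\mu)|$ over 1-Lipschitz functions bounded by 1.

Suppose $|\varphi|\le1$ and $\varphi$ has Lipschitz constant $O(1/t)$, where $t\le1$. Replace $x_0$ and $x_k$ by their conditional expectations given $\alpha_0^{\lfloor k/2\rfloor}$ and its translate. By (25),

$$|\operatorname{Cov}(\varphi(x_0),\varphi(x_k))|=O\big((b_{\lfloor k/2\rfloor}+b_{\lceil k/2\rceil})/t\big),\qquad k\ge2.$$

Hence $\int\varphi\,d\hat\mu_n$ has variance $O(\bar b_n/t)$.

Take a partition of unity consisting of $O(t^{-d})$ such functions, with supports of diameter $O(t)$. Then

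$$\mathbf Ew_n=O\big(t+t^{-d-1/2}\,\bar b_n^{1/2}\big).$$

The choice $t=\bar b_n^{1/(2d+3)}$ shows that $2^{lM_n}(w_n+1/n)\to0$ in measure for every fixed $l$.

Approximating the indicator in (1) from above and below by Lipschitz functions gives, for $r\le1$,

$$C(r/2)-K(w_n/r+1/n)\le C_n(r)\le C(2r)+K(w_n/r+1/n).$$

Since $\Omega$ is bounded, $C(r)/r^d$ is bounded away from zero. With probability tending to one, it follows that $C(r/2)/2\le C_n(r)\le2C(2r)$ at all the radii in (2).

On this event, $\log C_n(2^{-j})=\nu\log2^{-j}+o(M_n)$ uniformly in $j$. The abscissas in (2) have standard deviation of order $M_n$. By the Cauchy–Schwarz inequality, the fitted slope is $\nu+o(1)$. □

On $\mathscr P$ the approximation error in (25) has a common rate, by Theorem 1(a). Only the rate of mixing is in question, and it decides the problem.

**THEOREM 3.** *Let $\mathscr P_1\subset\mathscr A\subset\mathscr P$. For the systems $(f_a,\mu_a)$, $a\in\mathscr A$, the following are equivalent.*

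*(i) Some almost continuous estimator is consistent for $\nu$.*

*(ii) Some Borel estimator is consistent for $\nu$ in unknown coordinates.*

*(iii) For some sequence $M_n$, the least squares estimator is consistent for $\nu$ in unknown coordinates.*

*(iv) There is one sequence $b_k\to0$ such that $\beta_k(a)=O(b_k)$ for every $a\in\mathscr A$.*

*These conditions imply that $\mathscr A$ is meager in $\mathscr P$. In particular, they all fail for $\mathscr A=\mathscr P$.*

PROOF. Assume (iv). Apply Theorem 2 with the rate $b_k+\sup_{\mathscr P}\Delta_k$ to the systems $\Psi f_a\Psi^{-1}$ and the partitions $\Psi\alpha$. This gives (iii), which implies (ii).

If (ii) holds, truncate the estimator to $[0,1]$ and apply Lemma 3. The points $x,f_ax,\dots,f_a^{n-1}x$ are distinct for all but finitely many $x$, so (i) follows.

Assume (i), with an estimator $F_n$ truncated to $[0,1]$. Define

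$$g_n(a)=\frac1a\int_{1-a}^1F_n(x,f_ax,\dots,f_a^{n-1}x)\,dx.\tag{26}$$

Each $g_n$ is continuous by dominated convergence. Lebesgue measure on the core is absolutely continuous with respect to $\mu_a$, so $g_n(a)\to\nu(a)$ on $\mathscr A$. The sets

$$\mathscr C_N=\{a\in\mathscr P:g_n(a)\le\tfrac12\text{ for all }n\ge N\}$$

are therefore compact and disjoint from $\mathscr P_1$, and

$$\mathscr A\subset\mathscr P_1\cup\bigcup_N\mathscr C_N.\tag{27}$$

By Theorem 1(c), each nonempty $\mathscr C_N$ has a uniform rate of mixing. Each point of $\mathscr P_1$ has a rate as well. Countably many sequences tending to zero are all $O(b_k)$ for a single sequence $b_k\to0$. This proves (iv).

Finally, $\mathscr P_1$ is countable and dense, so each $\mathscr C_N$ is nowhere dense and (27) shows that $\mathscr A$ is meager. By Baire's theorem, $\mathscr P$ is not meager in itself. □

**COROLLARY 1.** *No Borel estimator is consistent for $\nu$ over all real-analytic unimodal maps with an absolutely continuous invariant probability that has a weak Bernoulli generator and a correlation dimension.*

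*Moreover, suppose an almost continuous estimator is consistent on $\mathscr P_1$. Then for a residual set of $a\in\mathscr P$ one has $\nu(a)=0$, while the estimator converges in $\mu_a$-measure to 1 along a subsequence.*

PROOF. The class in the first assertion contains the systems $(\Psi f_a\Psi^{-1},\Psi_*\mu_a)$ for all $a\in\mathscr P$ and all coordinates $\Psi$. Theorem 3 applies.

For the second assertion, replace $F_n$ by $\min\{1,|F_n-1|\}$ in (26). The set $\{a\in\mathscr P:\liminf g_n(a)=0\}$ is a $G_\delta$ containing $\mathscr P_1$. Its intersection with $\mathscr P_0$ is residual, and it has the stated property because $\mu_a$ is absolutely continuous. □

The last theorem concerns the invertible version of the Cantor map. Let $\Omega$ be the square of the middle-third Cantor set, and let

$$T(x,y)=\big(3x-2\zeta,\ (y+2\zeta)/3\big),\qquad \zeta=1_{\{x>1/2\}}.$$

This linear horseshoe is conjugate to the shift on $\{0,1\}^{\mathbb Z}$. Distances are comparable to $3^{-l}$, where $l$ is the least absolute value of a position at which the two sequences differ. Automorphisms of the shift have finite range, so they are bi-Lipschitz.

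Let $\mathscr E$ be the set of ergodic measures of positive entropy. The information dimension of $\mu\in\mathscr E$ is $D(\mu)=2h(\mu)/\log3$ [26].

**THEOREM 4.** *Let $\Theta:\mathscr E\to\mathbb R$ satisfy $\Theta(\Phi_*\mu)=\Theta(\mu)$ for every bi-Lipschitz homeomorphism $\Phi$ of $\Omega$ that commutes with $T$. If some Borel estimator is consistent for $\Theta$ on $\mathscr E$ in unknown coordinates, then $\Theta(\mu)$ depends only on $D(\mu)$. Conversely, every continuous function of $D$ has such an estimator.*

PROOF. After composing with the arctangent, assume that $\Theta$ and the estimator are bounded. Let $\bar F_n$ be given by Lemma 3. The function $z\mapsto\bar F_n(z,\dots,T^{n-1}z)$ is continuous off finitely many periodic points, and measures in $\mathscr E$ have no atoms. Its integral is therefore weakly continuous on $\mathscr E$. Thus $\Theta$ is a pointwise limit of continuous functions.

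Suppose $\mu,\mu'\in\mathscr E$ have the same entropy $h$, and put

$$\mathscr E_h=\{\lambda\in\mathscr E:h(\lambda)\ge h\}.$$

Ergodic measures form a $G_\delta$ set and entropy is upper semicontinuous, so $\mathscr E_h$ is a Polish space. By Baire's theorem, $\Theta|_{\mathscr E_h}$ has a point of continuity. By Lemma 4, it takes the value $\Theta(\mu)$ on a dense set and the value $\Theta(\mu')$ on a dense set. Hence $\Theta(\mu)=\Theta(\mu')$.

For the converse, let $R_l$ be the first return time of the central word of length $2l$. By [20] and stationarity, $(\log R_l)/(2l)\to h(\mu)$ in measure. It follows that

$$\frac{\log n}{-\log\min_{0<i<n}|x_i-x_0|}\to D(\mu)$$

in measure. A bi-Lipschitz change of coordinates does not affect this limit. □

## 5. Examples.

**EXAMPLE 1 (Standard procedures).** For fixed $a$ and $i\ne j$, the equations $f_a^i(x)=t$ and $|f_a^i(x)-f_a^j(x)|=t$ have finitely many solutions for each $t$. The following estimators are therefore almost continuous:

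- any function of the data rounded to a grid whose mesh depends on $n$;
- any function of the values of $C_n$ at finitely many radii depending on $n$.

The second class contains the estimator of [24]. It also contains every rule that selects a scaling region by inspecting these values. By Theorem 3, each such procedure is inconsistent at some parameter in $\mathscr P$.

**EXAMPLE 2 (Positive dimension).** The failure is not peculiar to the value $\nu=0$. Take the product of $(f_a,\mu_a)$, $a\in\mathscr P$, with the Cantor map and its uniform measure. The product is weak Bernoulli. In the max metric the correlation integrals multiply, so the dimension is $\nu(a)+\log2/\log3$.

Suppose an estimator were consistent for these products with the first factor in an unknown coordinate. Truncating it, averaging over the Cantor orbit and subtracting $\log2/\log3$ would give (ii) of Theorem 3 for $\mathscr A=\mathscr P$. So no such estimator exists.

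**EXAMPLE 3 (Rényi dimensions of the logistic map).** For $t\ne1$, let

$$D_t(\mu)=\liminf_{r\to0}\frac{\log\int\mu(B(x,r))^{t-1}\,d\mu(x)}{(t-1)\log r}.$$

Fix $t>1$. By (24), $D_t=0$ on $\mathscr P_0$. By (F4) and Hölder's inequality, $D_t\ge1/2$ on $\mathscr P_1$. The category argument in Theorem 3, with the threshold $1/4$ in place of $1/2$, shows that $D_t$ cannot be consistently estimated on $\mathscr P$ under either observation scheme.

**EXAMPLE 4 (The horseshoe).** Let $\mu$ be the measure of maximal entropy on the sequences that avoid the word 11. Its nonnull cylinders of a given length have comparable masses. Hence $D_t(\mu)=D(\mu)$ for every $t\ne1$, and its support has Hausdorff and box dimension $D(\mu)$.

Let $\mu'$ be a Bernoulli measure with weights $(p,1-p)$ and the same entropy, so that $p\ne1/2$. Its support has dimension $2\log2/\log3>D(\mu')$, and

$$D_t(\mu')=\frac{2\log(p^t+(1-p)^t)}{(1-t)\log3}\ne D(\mu'),\qquad t\ne1.$$

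By Theorem 4, no $D_t$ with $t\ne1$ can be consistently estimated on $\mathscr E$ in unknown coordinates. The same holds for the Hausdorff and box dimensions of the support.
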